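# A Short Proof of a Corrected Convergence Theorem for Mixed Variable Pattern Search with Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Sriver, Chrissis, and Abramson for pattern search with ranking and selection is shown to be false as stated, and a corrected form is given a short proof. For smooth, linearly constrained mixed variable problems with normal noise, conforming directions, and sample sizes based on response variances, limits of refining subsequences almost surely satisfy all three first-order conditions under either of two hypotheses. One is that the indifference zone condition eventually holds, which the original proof uses but which does not follow from its assumptions. The other is that the indifference zone shrinks faster than the mesh. Refining subsequences are shown to exist when the trial points are bounded, the directions lie in one lattice, and ties eventually cease.

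**Key words:** pattern search, mixed variable programming, ranking and selection, almost sure convergence

## 1 Introduction

We consider the problem of minimizing an expected response $f(x)=\mathbb E[F(x,\omega)]$ that can only be estimated by simulation. Some of the variables are continuous and subject to linear constraints, and the others are categorical.

Torczon [12] analyzed pattern search for deterministic problems, and Lewis and Torczon [8] treated linear constraints. Audet and Dennis [1] added categorical variables and the extended poll; see [3] for a recent development. Sriver, Chrissis, and Abramson [11] replaced exact comparisons by a ranking and selection (R&S) procedure, obtaining the MGPS-RS algorithm. Their main result [11, Theorem 4.13] asserts that the limit of a refining subsequence almost surely satisfies first-order necessary conditions. It rests on ten preliminary lemmas and theorems, and we know of no shorter proof.

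That statement cannot be proved as printed. Its proof infers, from the absence of ties, that the best candidate eventually beats its rivals by the indifference zone parameter. However, the differences between candidates shrink with the mesh, and may shrink faster than that parameter. Section 5.1 gives a problem satisfying the assumptions of [11] on which the iterates converge to a nonstationary point with probability arbitrarily close to one.

In this paper, we prove the entire conclusion under the separation property that the proof in [11] actually uses. The same argument works if the indifference zone shrinks faster than the mesh, which can be arranged by a choice of parameters. It consists of two short lemmas and one telescoping sum, and it needs neither an upper bound on the mesh size nor limits of extended poll endpoints. Existence of a refining subsequence is a separate claim [11, Theorem 4.8]. We prove it for bounded trial points and a common direction lattice, and show that it can fail without this assumption. No result of [11] is used.

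Several ingredients are known. The use of the Borel–Cantelli lemma is from [11]. Shifting the means to turn a selection guarantee into error bounds is due to Nelson and Matejcik [9]; see also [5]. The lattice argument and the local descent estimate come from [12, 8, 2]. Weighing decrease against distance traveled is the idea behind the results for complete polling in [12], and the closest deterministic precedent for our treatment of neighbors is the stronger version of the algorithm in [1]. Tying accuracy to the step size is a familiar principle [13, 7, 4]. Finally, our first counterexample stalls because its steps are summable, a mechanism that Huang and Zhang [6] study for random polling directions.

Sections 2 and 3 recall the setting and the algorithm. Section 4 contains the whole convergence proof, Section 5 the counterexamples, and Section 6 some closing remarks.

## 2 Background

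### 2.1 Mixed Variables

Write $x=(x^c,x^d)\in\Theta=\Theta^c\times\Theta^d$, where $\Theta^c=\{x^c\in\mathbb R^n:\ell\le Ax^c\le u\}$ and $\Theta^d$ is finite. A sequence converges if its continuous part converges and its discrete part is eventually constant. Each $x$ has a finite set of neighbors $\mathcal N(x)\subset\Theta$ that contains $x$. As in [11], $\mathcal N$ is continuous, so if $x_k\to x$, then each $y\in\mathcal N(x)$ is a limit of points $y_k\in\mathcal N(x_k)$.

Call $y\in\Theta$ *stationary* if $(w^c-y^c)^T\nabla^cf(y)\ge0$ for all $w^c\in\Theta^c$, where $\nabla^c$ is the gradient in the continuous variables.

**Definition 2.1** *A point $x\in\Theta$ satisfies the* first-order necessary conditions *if*

1. *$x$ is stationary;*
2. *$f(x)\le f(y)$ for all $y\in\mathcal N(x)$;*
3. *every $y\in\mathcal N(x)$ with $f(y)=f(x)$ is stationary.*

Since $x\in\mathcal N(x)$, Condition 1 is a special case of Condition 3.

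### 2.2 Pattern Search

Each $i\in\Theta^d$ has a finite positive spanning set $D^i=G_iZ_i$, with $G_i$ nonsingular and $Z_i$ an integer matrix. Put $D=\bigcup_iD^i$. The *trial points* are a finite initial set together with all points subsequently evaluated, and $T_k$ denotes those available at the start of iteration $k$. The mesh, and the poll set at a center $v$, are

$$M_k=\{x^c+\Delta_kD^iz: x\in T_k,\ i\in\Theta^d,\ z\in\mathbb Z_+^{|D^i|}\}\times\Theta^d,$$

$$P_k(v)=\{v\}\cup\{v+\Delta_k(d,0)\in\Theta:d\in D_k(v)\},\qquad D_k(v)\subseteq D.$$

Fix a rational $\tau>1$ and integers $m^-\le-1$ and $m^+\ge0$. The mesh size obeys $\Delta_{k+1}=\tau^{m_k}\Delta_k$. The integer $m_k$ lies in $[0,m^+]$ after a successful iteration and in $[m^-,-1]$ after an unsuccessful one.

### 2.3 Ranking and Selection

The procedure $\mathrm{RS}(C,\alpha,\delta)$ samples each candidate in $C=\{V_1,\dots,V_{n_C}\}$ and returns one with the least sample mean $\overline F$. Following [11, Figure 1], the sample sizes are determined by $\alpha$, $\delta$, $n_C$, and the variation of the responses, by which we mean their variances or sample variances. They are therefore unchanged if each candidate's responses are shifted by a constant, or if all the noise terms change sign.

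We say that the candidates are *separated* if the least true mean is at least $\delta$ below all the others. This is the indifference zone condition.

## 3 The MGPS-RS Algorithm

Choose an initial trial point $X_0\in\Theta$, positive numbers $\Delta_0,\delta_0,\xi$, and $\alpha_0,\rho_\alpha,\rho_\delta\in(0,1)$. Calls to RS are numbered $r=0,1,\dots$, and call $r$ uses $\alpha_r=\alpha_0\rho_\alpha^r$ and $\delta_r=\delta_0\rho_\delta^r$. Iteration $k$ proceeds as follows.

1. **SEARCH** (optional). Apply RS to $X_k$ and finitely many feasible points of $M_k$.
2. **POLL.** Apply RS to $P_k(X_k)\cup\mathcal N(X_k)$, where $\mathcal N(X_k)\subset M_k$.
3. **EXTENDED POLL.** Choose $\xi_k\ge\xi$. For each neighbor $Y\ne X_k$ with $\overline F(Y)<\overline F(X_k)+\xi_k$ in Step 2:

   (a) Put $Y^1=Y$, and let $Y^{j+1}$ be the point that RS selects from $P_k(Y^j)$. Stop at the first $J$ with $Y^{J+1}=Y^J$.

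   (b) Apply RS to $\{X_k,Y^J\}$.

As soon as Step 1, 2, or 3(b) returns a point other than $X_k$, that point becomes $X_{k+1}$ and the iteration ends as *successful*. If this never happens, the iteration is *unsuccessful* and $X_{k+1}=X_k$. We leave the incumbent out of Step 3, since it has just been polled and Step 3(b) could otherwise declare it an improvement on itself.

A *refining subsequence* $\{X_k\}_{k\in K}$ is an infinite subsequence of unsuccessful iterates along which $\Delta_k\to0$. Subsequences and their limits may depend on the run. We write $r(k)$ for the number of the first call in iteration $k$, so that $r(k)\ge k$.

## 4 Proof of Convergence

We retain the labels of [11] for its assumptions.

**A1:** The iterates of a run lie in a compact set.

**A2:** The function $f$ is continuously differentiable in $x^c$.

**A3:** Each $D^i$ contains generators for all tangent cones of $\Theta^c$.

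**A4:** The directions conform to $\Theta^c$ in the sense of [2]. That is, for some $\varepsilon>0$ and every poll center $v$, a subset of $D_k(v)$ generates the tangent cone at any given point of $\Theta^c$ within distance $\varepsilon$ of $v^c$.

**A5:** Given the past, the noise terms in a call are jointly normal with mean zero, and are independent and identically distributed for each candidate.

**A6:** Whatever the true means may be, if they are separated, then RS returns the best candidate with probability at least $1-\alpha$.

**A7:** In all but finitely many calls, the best candidate is unique.

The requirement in [11] that the variances be distinct is not needed. For stationarity we add *either one* of the following conditions on a run and its refining subsequence.

**B1:** In all but finitely many calls, the candidates are separated.

**B2:** $\delta_{r(k)}/\Delta_k\to0$ for $k\in K$.

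Condition B1 is what [11] treats as a consequence of A7 and uses in its Lemmas 4.9, 4.10, and 4.12. Condition B2 holds on every run if $\rho_\delta<\tau^{m^-}$, because

$$\delta_{r(k)}/\Delta_k\le(\delta_0/\Delta_0)\,(\rho_\delta/\tau^{m^-})^k. \tag{1}$$

For the existence of refining subsequences only, we also assume the following.

**A8:** The trial points of a run lie in a compact set, and all the $G_i$ equal one matrix $G$.

The corresponding argument in [11] also takes the search domain to be bounded and computes within a single lattice. Assumption A8 holds, for example, if $\Theta$ is bounded and $G_i=I$.

### 4.1 Controlling Incorrect Selections

Define the *loss* $e_r\ge0$ of call $r$ as the value of $f$ at the selected point minus its least value on the candidate set. Let $W_q=\overline F(V_q)-f(V_q)$ be the estimation errors in that call.

**Lemma 4.1** *Under A5 and A6, almost surely, every sufficiently late call $r$ satisfies*

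(a) *$|W_p-W_q|\le2\delta_r$ for all $p,q$, and hence $e_r\le2\delta_r$;*

(b) *$e_r=0$ if its candidates are separated.*

**Proof.** Condition on the past. Keep the noise, but change the mean of $V_1$ to $0$ and all other means to $\delta_r$. The sample sizes, and hence the $W_q$, do not change. By A6, $V_1$ is then selected with probability at least $1-\alpha_r$, and in that case $W_1-W_q\le\delta_r$ for all $q$.

Negating the noise preserves its law and the sample sizes. So, with probability at least $1-\alpha_r$, we also have $W_q-W_1\le\delta_r$ for all $q$. These two events give the first bound in (a). The second follows from the first, since $f(V_p)-f(V_q)\le W_q-W_p$ when $V_p$ is selected.

By A6, (b) fails with probability at most $\alpha_r$. Since $\sum_r3\alpha_r<\infty$, the Borel–Cantelli lemma applies. ∎

The rest of this section is deterministic, and concerns a fixed run on which the conclusion of Lemma 4.1 holds.

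### 4.2 Mesh Size Behavior

**Theorem 4.2** *Under A5–A8, almost surely, every iteration ends and there is a convergent refining subsequence.*

**Proof.** Suppose that the mesh sizes used in the run are bounded away from zero. This includes the case in which some iteration never ends.

The continuous part of each new trial point differs from that of an earlier one by $\Delta_kGz$ with $z\in\mathbb Z^n$. If $z\ne0$, then $\Delta_k\le\|G^{-1}\|\,\|\Delta_kGz\|$, which is bounded by A8. Thus only finitely many values $\Delta_0\tau^b$ occur in nonzero displacements. As $\tau$ is rational, they are all integer multiples of $\Delta_0/N$ for one integer $N$. The continuous parts of all trial points therefore form a bounded subset of finitely many translates of $(\Delta_0/N)G\mathbb Z^n$, so there are finitely many trial points.

The losses then take finitely many values and tend to zero, so they are eventually zero. By A7, from some call onward, each change of incumbent or of extended poll center strictly lowers its value of $f$. On a finite set, this forces every extended poll to end and all but finitely many iterations to be unsuccessful. Hence $\Delta_k\to0$, a contradiction.

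So there are infinitely many iterations, and infinitely many of them bring $\Delta_{k+1}$ to a new minimum, these minima tending to zero. Such iterations are unsuccessful and satisfy $\Delta_k\le\tau^{-m^-}\Delta_{k+1}$. They form a refining subsequence, and compactness yields a convergent one. ∎

### 4.3 Main Results

Define the *gain* available at a poll center $v$ by

$$g_k(v)=f(v)-\min_{w\in P_k(v)}f(w)\ \ge0.$$

**Lemma 4.3** *Assume A2 and A4, and let $y\in\Theta$ be nonstationary. Then there is an $\eta>0$ such that $g_k(v)\ge\eta\Delta_k$ whenever $\Delta_k\le\eta$ and the center $v$ lies in*

$$B=\{v\in\Theta:v^d=y^d,\ \|v^c-y^c\|\le\eta\}.$$

**Proof.** Let $D^*$ consist of those $d\in D$ that lie in the tangent cone at $y^c$ and satisfy $d^T\nabla^cf(y)<0$. This cone contains a descent direction. By A4, $D_k(v)$ therefore meets $D^*$ whenever $\|v^c-y^c\|<\varepsilon$.

Let $d\in D^*$, $v\in B$, and $0\le t\le\eta$. If $\eta$ is small, then $v+t(d,0)$ is feasible, because the constraints inactive at $y$ remain slack and moving along $d$ does not tighten the active ones. By A2, for small $\eta$ we also have $d^T\nabla^cf(v+t(d,0))\le-\eta$. Since $D^*$ is finite, one $\eta<\varepsilon$ serves for all $d$. Integrating over $0\le t\le\Delta_k$ proves the lemma. ∎

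**Theorem 4.4** *Assume A2 and A4–A6. Almost surely, the limit $\hat x$ of every convergent refining subsequence satisfies Condition 2 of Definition 2.1. If B1 or B2 holds, then $\hat x$ satisfies all three conditions.*

**Proof.** Throughout, $k\in K$ is large. Let $L_k$ be the sum of the losses of all calls in iteration $k$. By Lemma 4.1,

$$L_k\le2\delta_{r(k)}/(1-\rho_\delta)\to0,$$

and $L_k=0$ under B1. Thus either B1 or B2 gives $L_k/\Delta_k\to0$.

Take $y\in\mathcal N(\hat x)$, and choose $Y_k\in\mathcal N(X_k)$ with $Y_k\to y$. The POLL step returned $X_k$, so $f(X_k)\le f(Y_k)+L_k$. In the limit, this is Condition 2.

Now assume B1 or B2, and let $f(y)=f(\hat x)$. If $Y_k\ne X_k$, then Lemma 4.1(a) gives

$$\overline F(Y_k)-\overline F(X_k)\le f(Y_k)-f(X_k)+2\delta_{r(k)}<\xi.$$

The unsuccessful iteration $k$ therefore includes an extended poll $Y^1=Y_k,\dots,Y^J=Y^{J+1}$. By the definitions of gain and loss,

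$$g_k(Y^j)=f(Y^j)-f(Y^{j+1})+(\text{loss of the call at }Y^j),\qquad 1\le j\le J.$$

Step 3(b) returned $X_k$, so its loss is at least $f(X_k)-f(Y^J)$. Taking $j=J$, and then summing over $j$, we obtain

$$g_k(Y^J)\le L_k,\qquad\sum_{j=1}^Jg_k(Y^j)\le f(Y_k)-f(X_k)+L_k. \tag{2}$$

If $Y_k=X_k$, then (2) holds with $J=1$ and $Y^1=X_k$, because the POLL step returned $X_k$.

Suppose that $y$ is not stationary, and take $\eta$ and $B$ from Lemma 4.3. Since $L_k<\eta\Delta_k$, the first inequality in (2) shows that $Y^J\notin B$. But $Y^1$ is within $\eta/2$ of $y$, and each step has length at most $\beta\Delta_k$, where $\beta=\max_{d\in D}\|d\|$. So at least $\eta/(2\beta\Delta_k)$ steps begin in $B$, and each has gain at least $\eta\Delta_k$. The second inequality in (2) gives

$$\frac{\eta^2}{2\beta}\le f(Y_k)-f(X_k)+L_k\to0,$$

a contradiction. This proves Condition 3, and the case $y=\hat x$ is Condition 1. ∎

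**Corollary 4.5** *Assume A1–A8. Suppose that B1 holds almost surely, or that $\rho_\delta<\tau^{m^-}$. Then, almost surely, a convergent refining subsequence exists, and the limit of every such subsequence satisfies the first-order necessary conditions.*

**Proof.** Combine Theorems 4.2 and 4.4 with (1). ∎

## 5 Counterexamples

We now show that neither addition to the assumptions of [11] can simply be deleted.

### 5.1 Convergence to a Nonstationary Point

We use Rinott's procedure [10], which satisfies A6 for independent normal responses. It computes a sample variance $S_q^2$ from $s_0$ responses and takes $s_q=\max\{s_0,\lceil(hS_q/\delta)^2\rceil\}$ responses in all. With $\nu=s_0-1$, independent $\chi^2_\nu$ variables $U$ and $V$, and $\Phi$ the standard normal distribution function, the constant $h$ solves

$$\mathbb E\Big[\,\mathbb E\big[\Phi\big(h/\sqrt{\nu/U+\nu/V}\,\big)\,\big|\,V\big]^{n_C-1}\Big]=1-\alpha. \tag{3}$$

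Take $\Theta=[-1,1]$, $\mathcal N(x)=\{x\}$, $f(x)=x$, and $X_0=0$. Let the noise be independent and normal with standard deviation $\sigma(x)=2+x$. As in the experiments of [11], use

$$D=\{1,-1\},\quad\tau=2,\quad m^-=-1,\quad m^+=0,\quad s_0=5,\quad\rho_\alpha=\rho_\delta=0.95,$$

and no SEARCH. Fix any $\delta_0>0$ and $\alpha_0\in(0,1/2)$. Assumptions A1–A8 hold, and distinct candidates have distinct variances.

**Theorem 5.1** *Let $b=1+2/(\delta_0\sqrt{\alpha_0})$ and $\Delta_0<1/(25b)$. In this example, with probability at least $1-25b\Delta_0$, we have $\Delta_k\to0$ and $X_k$ converges to a nonstationary point.*

**Proof.** Each iteration makes one call, so $r=k$. Consider a call with three candidates. Let $R$ be $\sqrt{4/U+4/V}$ times an independent standard normal variable. Then $R$ is symmetric and $\mathbb ER^2=4$. By (3) and the inequalities of Jensen and Chebyshev,

$$1-\alpha_k\ge P(R\le h)^2\ge1-P(|R|>h)\ge1-4/h^2.$$

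Hence $h\le2/\sqrt{\alpha_k}$.

Given $S_q$, the error $W_q$ is normal with mean zero and variance $\sigma^2/s_q$. We have $\sqrt{s_q}\le\sqrt5+hS_q/\delta_k$, $\mathbb ES_q\le\sigma$, and $\sigma\ge1$. So $W_q$ has a symmetric density bounded by

$$\frac{\mathbb E\sqrt{s_q}}{\sigma\sqrt{2\pi}}\le1+\frac h{\delta_k}\le b\,(0.92)^{-k},$$

where we used $0.95^{3/2}>0.92$.

Put $t_k=(0.92)^k/(25b)$, so that $\sum_kt_k\le1/2$. Let $\kappa$ be the first $k$ with $\Delta_k>t_k$. For $k<\kappa$, the three points $X_k-\Delta_k$, $X_k$, and $X_k+\Delta_k$ are feasible. Given the past, their errors $W_-,W_0,W_+$ are independent. The iteration is unsuccessful if $W_0+\Delta_k<\min(W_-,W_+)$.

The functions $w\mapsto P(W_\pm>w)$ are nonincreasing, and each has mean $1/2$ when evaluated at $W_0$. Two nonincreasing functions of one random variable have nonnegative covariance, so $P(W_0<\min(W_-,W_+))\ge1/4$. By the density bound, the iteration is unsuccessful with probability at least

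$$1/4-b\,(0.92)^{-k}\Delta_k\ge1/4-1/25>1/5.$$

The conditional mean of $\Delta_{k+1}$ is therefore at most $0.9\Delta_k$ for $k<\kappa$. Consequently $\Delta_k/t_k$, stopped at $\kappa$, is a nonnegative supermartingale, and

$$P(\kappa<\infty)\le\Delta_0/t_0=25b\Delta_0.$$

If $\kappa=\infty$, then $\sum_k\Delta_k\le1/2$. The iterates then converge to a point of $[-1/2,1/2]$, whereas the only stationary point is $-1$. ∎

On this event the unsuccessful iterates form a refining subsequence, so Theorem 4.13 of [11] fails.

### 5.2 Failure to Refine the Mesh

Take $\Theta^c=\mathbb R$ (with $A=0$) and two categories, with $D^1=\{\pm1\}$ and $D^2=\{\pm\sqrt2\}$. Let $f(x)=(x^c-1/\pi)^2$ and $\mathcal N(x)=\{x\}$. All trial points will be in the first category. Use any noise and procedure satisfying A5 and A6, with

$$\Delta_0=1,\quad\tau=2,\quad m^-=-1,\quad m^+=0,\quad\delta_r=4^{-r}/2,\quad\textstyle\sum_r\alpha_r<1.$$

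Put $x_0=2$. For $k\ge1$, the density of $\mathbb Z+\sqrt2\,\mathbb Z$ lets us choose integers $a_k,b_k$ with $|a_k|\ge3$ and

$$x_k=a_k+b_k\sqrt2\in(1+4^{-k},\,1+2\cdot4^{-k}).$$

Start at $X_0=x_0$ with $T_0=\{x_0,a_1\}$. As long as the SEARCH steps have returned $x_1,\dots,x_k$, let the next one try $x_{k+1}$ and $a_{k+2}$. Both lie in $M_k$, because $a_{k+1}$ and $x_0$ are in $T_k$. After any other outcome, omit the SEARCH.

Assumptions A2–A6 hold. So does A7, since the trial points are algebraic and $f$ is injective on algebraic numbers. Assumption A1 holds almost surely, because $f$ has bounded level sets and the losses are summable by Lemma 4.1.

In the $k$th planned call, $x_{k+1}$ beats both rivals by at least $\delta_k$. Hence, with probability at least $1-\sum_r\alpha_r>0$, every SEARCH succeeds and $\Delta_k=1$ for all $k$. There is then no refining subsequence, although B1 holds and $\rho_\delta<\tau^{m^-}$. Thus A8 cannot be dropped altogether.

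## 6 Conclusion

Under A2 and A4–A6, together with either B1 or B2, all three optimality conditions of [11] follow from a bound on the selection losses and the telescoping estimate (2). The statement with A1–A7 alone is false. We have not determined the exact range of $\rho_\delta$ for which the unmodified algorithm converges.

The restriction $\rho_\delta<\tau^{m^-}$ makes sample sizes grow quickly, and a small change to the algorithm avoids it. Let call $r$, made in iteration $k$, use the indifference zone parameter $\delta_r\min(1,\Delta_k)$. Lemma 4.1 holds for this parameter with the same proof, so that $L_k\le2\Delta_k\delta_{r(k)}/(1-\rho_\delta)$ for large $k$. Under A1–A8, the conclusion of Corollary 4.5 then holds for every $\rho_\delta\in(0,1)$.
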